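# Lower Semicontinuity in Complementarity Problems with Fewer Parameters than Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider linear complementarity problems of order $n$ whose right-hand side varies in $d$ linearly independent directions, and put $k=n-d$. For $k=0$ it is known that lower semicontinuity of the solution set map around a point of its graph forces local uniqueness. We study what replaces uniqueness for $k>0$.

For $d\ge 3$ and generic directions, lower semicontinuity holds if and only if the graph is locally a finite union of graphs of Lipschitz functions. At most $2^k$ functions are needed, and this bound is attained. The characterization fails for $d=2$. It extends to the pseudo-Lipschitz property of $C^1$ nonlinear problems with $d\ge3$ and a generic linearization.

For arbitrary directions and $1\le k<n$, the largest number of strongly regular solutions compatible with lower semicontinuity lies between $\max\{2,n/(4k)\}^k$ and $(en/k)^{2k}$.

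## 1 Introduction

The local stability of complementarity problems is well understood when the whole right-hand side may be perturbed (e.g. [5], [15], [18]). Dontchev and Rockafellar [5] proved that lower semicontinuity around a point of the graph, the pseudo-Lipschitz (Aubin) property and strong regularity are then equivalent. Tammer [18] gave a combinatorial proof and pointed out where it needs all $n$ parameters. His one-parametric examples show that the equivalence fails with fewer parameters.

This raises the question of what lower semicontinuity implies for a given parametrization. We study it for the problems

$$\mathcal P(t):\qquad x\ge0,\quad y:=Kx+q^0+Qt\ge 0,\quad x'y=0,$$

$$\mathcal P_f(t):\qquad x\ge0,\quad y:=f(x,t)\ge 0,\quad x'y=0 .$$

Here $x\in R^n$, $t\in R^d$, $K$ is an arbitrary square matrix, and $f$ is of class $C^1$. We always assume that $Q$ has rank $d\ge1$, so that $k=n-d$ is the number of missing parameters. The solution sets are denoted by $\Psi(t)$ and $\Psi_f(t)$.

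Section 2 collects the known results that we need and introduces a conical model of the graph.

Section 3 makes no further assumption on $Q$. A problem of order $n$ can have $2^n$ strongly regular solutions. We show that lower semicontinuity reduces this number to at most $(en/k)^{2k}$ for $k\ge1$, and that $(n/(4k))^k$ can be reached (Theorem 3.2). Thus one missing parameter already destroys every bound independent of $n$, but the growth is polynomial for fixed $k$.

Section 4 contains the structure theorem (Theorem 4.1 and Corollary 4.1). For every $K$, every $d\ge3$ and all $Q$ in an open dense set, lower semicontinuity means exactly that $\Psi$ splits locally into Lipschitz functions. There are at most $2^k$ of them. We obtain a determinant criterion for lower semicontinuity, and we determine when it still implies strong regularity. Theorem 4.2 carries the splitting over to pseudo-Lipschitz maps $\Psi_f$ with a generic linearization.

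We write gph, lin, ri and supp for graph, linear hull, relative interior and support. Further, $s^+=\max(s,0)$ and $s^-=\max(-s,0)$. The vector $K_i$ is the $i$-th column of $K$, and $e_i$ is the $i$-th unit vector. Orthants are always closed.

## 2 Some basic results on the solution set map

We use the labels of [18] for the three local properties.

**Definition 2.1** Let $(\bar t,\bar x)\in\operatorname{gph}\Psi$. In each item, $U$ and $V$ are suitable neighbourhoods of $\bar t$ and $\bar x$.

- $(*)$ *Lower semicontinuity around $(\bar t,\bar x)$:* if $(t,x)\in(U\times V)\cap\operatorname{gph}\Psi$ and $t^\nu\to t$, then $\operatorname{dist}(x,\Psi(t^\nu))\to0$.
- $(**)$ *Pseudo-Lipschitz property:* for some $\kappa$ we have $\operatorname{dist}(x,\Psi(t^2))\le\kappa\|t^1-t^2\|$ whenever $t^1,t^2\in U$ and $x\in\Psi(t^1)\cap V$.
- $(***)$ *Strong regularity:* $t\mapsto\Psi(t)\cap V$ is single-valued and Lipschitz on $U$.

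In the last case we call $\bar x$ a strongly regular solution. This notion refers only to the given parameters $t$.

We call a map $F:R^n\to R^n$ *separable* if

$$F(z)=\sum_{i=1}^n\big(z_i^+a_i^+ + z_i^-a_i^-\big)$$

with fixed vectors $a_i^\pm$. On each orthant $O$ such a map is linear, with a matrix $B_O$.

**Theorem 2.1** *For a separable map $F$ the following statements are equivalent.*

1. *$F$ is open.*
2. *All determinants $\det B_O$ are nonzero and have the same sign.*
3. *$F$ is a homeomorphism of $R^n$ with a Lipschitz inverse.*

This is the known case $k=0$; see [5], [17] and [18, Theorems 3.1 and 3.3]. Indeed, each statement implies that some $B_O$ is regular. After a change of coordinates, $F(z)=q$ is then a linear complementarity problem with free right-hand side.

Now fix $x^0\in\Psi(0)$, put $y^0=Kx^0+q^0$, and let $J=\{i: x_i^0+y_i^0>0\}$. Complementary pairs $(x,y)\ge0$ are parametrized by $z=(x-y)-(x^0-y^0)$. Near the origin, $\mathcal P(t)$ becomes $F(z)=Qt$, where $F$ is separable with

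$$(a_i^+,a_i^-)=\begin{cases}(-K_i,\;K_i)&\text{if }x_i^0>0,\\ (-e_i,\;e_i)&\text{if }y_i^0>0,\\ (-K_i,\;e_i)&\text{if } i\notin J.\end{cases}$$

Here $\det B_O=(-1)^n\det K_{II}$. The set $I$ consists of the indices with $x_i^0>0$ and those $i\notin J$ for which $z_i\ge0$ on $O$. We put

$$L=Q(R^d),\qquad M=F^{-1}(L),$$

and define $\pi:M\to R^d$ by $Q\pi(z)=F(z)$.

The map $(t,x)\mapsto z$ is a bi-Lipschitz correspondence between neighbourhoods of $(0,x^0)$ in $\operatorname{gph}\Psi$ and of $0$ in $M$. Since $F$ is positively homogeneous, $(*)$ holds at $(0,x^0)$ if and only if $\pi$ is open. Strongly regular solutions near $(0,x^0)$ correspond to points at which $\pi$ is a local homeomorphism, because a continuous piecewise linear inverse is locally Lipschitz. We call these points of $M$ strongly regular as well.

A *cell* is the set of all points of $M$ with a given sign vector, provided that this set is nonempty. Cells are relatively open convex cones, and $\pi$ is linear on their closures. A cell is a *face* of another one if it lies in its closure.

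For $w\in R^n$ we obtain $F_w$ from $F$ as follows: whenever $w_i\ne0$, we replace the $i$-th summand by the linear function which agrees with it near $w_i$. The map $F_w$ is separable. It equals $F$ on every orthant containing $w$, and its matrices are the $B_O$ with $w\in O$. If $E(w)$ is the coordinate subspace belonging to $J\cup\operatorname{supp}w$, then

$$F_w(h+g)=F_w(h)+F_w(g)\qquad (h\in R^n,\ g\in E(w)).\tag{1}$$

**Definition 2.2** A point $w\in M$ is *ample* if $F_w(E(w))+L=R^n$. The set of ample points is denoted by $M^a$.

The name is borrowed from [6]. In terms of $\mathcal P(t)$, ampleness means that the columns of $Q$, the $K_i$ with $x_i>0$ and the $e_i$ with $y_i>0$ together span $R^n$. The set $M^a$ is a union of cells and is open in $M$.

The next lemma holds for any separable map and any subspace $L$; in that generality one takes $J=\emptyset$.

**Lemma 2.1** *If $w$ is ample and $F:M\to L$ is open on a neighbourhood of $w$, then $F_w$ is a homeomorphism.*

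**Proof:** Put $M_w=F_w^{-1}(L)$. This cone agrees with $M$ near $w$, and $M_w=w+M_w$ by (1). Hence $F_w:M_w\to L$ is open near $0$, and therefore everywhere.

By ampleness there is a linear map $\Lambda:R^n\to E(w)$ with $p-F_w(\Lambda p)\in L$ for all $p$. Let $p^\nu\to p=F_w(h)$. By (1), the point $h-\Lambda p$ lies in $M_w$ and has the image $p-F_w(\Lambda p)$. So there are points $h^\nu\to h-\Lambda p$ with images $p^\nu-F_w(\Lambda p^\nu)$. The points $h^\nu+\Lambda p^\nu$ converge to $h$ and have the images $p^\nu$. Thus $F_w$ is open, and Theorem 2.1 applies. q.e.d.

## 3 Local properties for arbitrary parameter directions

We first show that, under $(*)$, a strongly regular solution is determined for almost all $t$ by at most $2k$ signs. We use Steinitz's theorem (cf. [4]): a finite set which positively spans an $r$-dimensional space contains a positively spanning subset with at most $2r$ elements.

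**Theorem 3.1** *If $\pi$ is open, then every fibre $\pi^{-1}(t)$ contains at most*

$$\sum_{j=0}^{2k}2^j\binom nj\tag{2}$$

*strongly regular points. For $k\ge1$ this number is at most $(en/k)^{2k}$.*

**Proof:** Strongly regular points persist under small changes of $t$. We may therefore assume that $t$ lies in none of the proper subspaces of the form $\operatorname{lin}\pi(C)$, where $C$ is a cell.

Let $z\in\pi^{-1}(t)$ be strongly regular, with sign vector $\sigma$ and cell $C$. By the choice of $t$, the restriction of $\pi$ to $C$ is open. Since $\pi$ is injective near $z$, we have $\dim C=d$, and $M$ coincides with $C$ near $z$.

Let a bar denote the projection onto the $k$-dimensional space $R^n/L$. Put

$$Z=\{i:z_i=0\},\qquad W=\operatorname{lin}\{\bar a_i^{\sigma_i}: i\notin Z\}.$$

Because $\sum_{i\notin Z}|z_i|\bar a_i^{\sigma_i}=0$, these vectors positively span $W$. We claim that

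$$\operatorname{supp}h\subseteq Z\ \text{ and }\ \bar F(h)\in W\quad\Longrightarrow\quad h=0.\tag{3}$$

To see this, choose $g$ vanishing on $Z$ with $\bar F_z(g)=-\bar F(h)$. For small $\varepsilon>0$ the point $z+\varepsilon(g+h)$ lies in $M$, hence in $C$. This gives $h=0$. In particular,

$$Z=\{i:\ \bar a_i^+\notin W\text{ and }\bar a_i^-\notin W\}.\tag{4}$$

Choose $S\subseteq\operatorname{supp}z$ with $|S|\le2k$ such that the vectors $\bar a_i^{\sigma_i}$, $i\in S$, positively span $W$. Label $z$ by the signed set $(S,\sigma_S)$. There are at most (2) labels, so it suffices to show that a strongly regular point $\tilde z\in\pi^{-1}(t)$ with the same label equals $z$.

The label determines $W$ and, by (4), also $Z$. Hence $z$ and $\tilde z$ have the same support $P$. Let $D=\{i:z_i\tilde z_i<0\}$. Then $D\cap S=\emptyset$, and both $\bar a_i^+$ and $\bar a_i^-$ lie in $W$ for $i\in D$.

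There is a point $w\in M$ with support $P\setminus D$ and with the signs $\sigma$ on its support. To obtain it, start from $\sum_{i\in P\setminus D}\sigma_ie_i$ and enlarge the moduli of the coordinates in $S$ until $\bar F(w)=0$. For every point near $w$, the contribution of the coordinates in $P$ to $\bar F$ lies in $W$. By (3), all points of $M$ near $w$ therefore vanish on $Z$.

Let $G$ be the restriction of $F$ to $R^P$. It takes values in the preimage $\hat W\subseteq R^n$ of $W$, and

$$\dim\hat W=d+\dim W=\dim C+\dim W=|P|.$$

So $G:R^P\to\hat W$ is a separable map between spaces of equal dimension. Near $w$ we have $G^{-1}(L)=M$, and $w$ is ample for $G$ because $S\subseteq\operatorname{supp}w$. By Lemma 2.1, $G_w$ is injective. Both $z$ and $\tilde z$ lie in orthants containing $w$, so $G_w(z)=Qt=G_w(\tilde z)$. Hence $z=\tilde z$.

Finally, (2) is at most $\sum_{j\le2k}\binom{2n}{j}\le(en/k)^{2k}$. q.e.d.

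**Corollary 3.1** *Let $\pi$ be open. For almost all $t$, the number (2) bounds the number of isolated points of $\pi^{-1}(t)$. If all fibres are finite, it bounds $|\pi^{-1}(t)|$ for every $t$.*

**Proof:** Choose $t$ as in the preceding proof, and let $z\in C$ be isolated in its fibre. Then $\dim C=d$. Suppose that $C$ is a proper face of a cell containing $\tilde z$. Choose $g\in\operatorname{lin}C$ whose image under the linear extension of $\pi|_C$ is $-\pi(\tilde z)$. Then $z+\varepsilon(\tilde z+g)$ lies in the fibre for small $\varepsilon>0$, a contradiction. So $M=C$ near $z$, and $z$ is strongly regular.

The second assertion follows because, by openness, the cardinality of a finite fibre cannot drop under small changes of $t$. q.e.d.

The next two examples give lower bounds. In both we have $q^0=0$ and $x^0=0$, so the model $M$ describes the whole graph.

**Example 1:** Let

$$y_i=x_i+t_i\quad(i\le d),\qquad y_j=-x_j+\sum_{i\le d}(2x_i+t_i)\quad(j>d).$$

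The solutions are given by $x_i=t_i^-$ and $x_j\in\{0,\|t\|_1\}$. Thus $\Psi$ consists of $2^k$ Lipschitz functions, whose values are distinct for $t\ne0$.

The same holds for all nearby matrices $Q$. Indeed, with $q=Qt$ the second choice for $x_j$ is $q_j+2\sum_{i\le d}q_i^-$, and this remains positive for $t\neq0$.

**Example 2:** Let $m\ge2$ and read indices modulo $m$. For real unknowns $u_i,v_i,w$ and parameters $\alpha,\beta\in R^m$, consider

$$v_i=4|u_i|+\alpha_i,\qquad u_{i+1}=v_i^+-w^-+\beta_i,\qquad w^+=\sum_i v_i^-.\tag{5}$$

Put $x=(u^-,v^+,w^-)$ and $y=(u^+,v^-,w^+)$. Solve the second group of equations for $u^+$, then the first group for $v^-$, and substitute into the last equation. This turns (5) into a problem $\mathcal P(t)$ with $t=(\alpha,\beta)$, $n=2m+1$ and $k=1$.

*Solutions with $w>0$ are strongly regular.* At such a solution some $v_j$ is negative. Nearby we have $w^-=v_j^+=0$, and hence $u_{j+1}=\beta_j$. The equations then give $v_{j+1},u_{j+2},\dots,u_j,v_j,w$ one after the other as Lipschitz functions of $t$.

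*Lower semicontinuity holds at solutions with $w\le0$.* At such a solution $v\ge0$. Consider parameter changes with $|\Delta\alpha_i|,|\Delta\beta_i|\le\delta$, and choose $s_i=\pm1$ with $s_iu_i=|u_i|$. The diagonally dominant system

$$4s_i\Delta u_i=\Delta u_{i+1}+4\delta-\Delta\alpha_i-\Delta\beta_i$$

has a solution with $\|\Delta u\|_\infty\le2\delta$. Its right-hand sides are therefore nonnegative, so $|u_i+\Delta u_i|=|u_i|+s_i\Delta u_i$. Put

$$\Delta v_i=\Delta u_{i+1}+4\delta-\Delta\beta_i\ge\delta,\qquad \Delta w=-4\delta .$$

The shifted point solves (5) for the new parameters and lies at distance $O(\delta)$. Together with the first case, this proves $(*)$.

*There are $m$ strongly regular solutions for a suitable $t$.* Let $b=4^{1-m}-1$, $\beta_i=b$ and $\alpha_i=-3-b$. For $w\ge0$ the recursion in (5) reads $u_{i+1}=\max\{4|u_i|-3,\,b\}$. It has the periodic orbit

$$p_0=b,\qquad p_j=1-4^{j+1-m}\quad(1\le j\le m-1),$$

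whose members are distinct. At $p_{m-1}=0$ the corresponding $v_i$ equals $-3-b<0$. Hence the $m$ cyclic shifts of the orbit give $m$ solutions with $w>0$.

Let $N(n,k)$ be the largest number of strongly regular points in one fibre of $\pi$, taken over all problems $\mathcal P(t)$ and all points $(0,x^0)$ satisfying $(*)$. By homogeneity, this is the largest number of strongly regular solutions which can coexist arbitrarily close to such a point. Theorem 2.1 says that $N(n,0)=1$.

**Theorem 3.2** *For $1\le k<n$ we have*

$$\max\Big\{2,\frac n{4k}\Big\}^k\ \le\ N(n,k)\ \le\ \Big(\frac{en}k\Big)^{2k}.$$

*In particular, $\log N(n,k)=\Theta\big(k\log(2n/k)\big)$ with absolute constants.*

**Proof:** Theorem 3.1 gives the upper bound, and Example 1 gives $N(n,k)\ge2^k$.

For $n>8k$ put $m=\lfloor(\lfloor n/k\rfloor-1)/2\rfloor$. Then $m\ge n/(4k)$ and $k(2m+1)\le n$. Take $k$ independent copies of Example 2, and fill up to order $n$ with equations $y_i=x_i+t_i$, each with its own parameter. The resulting problem has $k$ missing parameters, satisfies $(*)$, and has at least $m^k$ strongly regular solutions for some $t$. q.e.d.

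**Remark 3.1** No polynomial bound holds for the number of all connected components of $\Psi(t)$. Take $y_n=0$ and $y_i=-x_i+x_n+t_i$ for $i<n$, so that $k=1$. Any solution can be continued by increasing $x_n$, and hence $(*)$ holds. For $t>0$, however, $\Psi(t)$ consists of $2^{n-1}$ disjoint half-lines.

For solutions which extend over a whole neighbourhood of $t=0$ there is a bound independent of $n$. It rests on the following count.

**Lemma 3.1** *Let all fibres of $\pi$ be finite. Let $M'$ be a union of closures of cells such that $\pi:M'\to R^d$ is open. Then every $j$-dimensional cell of $M'$ is a face of at least $2^{d-j}$ cells of $M'$ of dimension $d$.*

**Proof:** For every orthant $O$, the map $\pi$ is linear with finite fibres on the convex cone $M\cap O$, and hence injective there. So all cells have dimension at most $d$. We use downward induction on $j$; the case $j=d$ is trivial.

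Let $C\subseteq M'$ be a cell of dimension $j<d$. Consider the $(j+1)$-dimensional cells of $M'$ having $C$ as a face. If two of them have opposite signs in some coordinate, then no cell has both as faces, and the induction hypothesis gives the assertion.

Otherwise all these cells lie, together with $C$, in one orthant $O$. The closure of any cell having $C$ as a face is generated, modulo $\operatorname{lin}C$, by its $(j+1)$-dimensional faces through $C$. Therefore every such cell of $M'$ lies in $O$, and $M\cap O$ contains a neighbourhood in $M'$ of each $z\in C$. By openness, $\pi(z)$ is an interior point of $\pi(M\cap O)$. By injectivity, $M\cap O$ has dimension $d$ and contains $z$ in its relative interior. The sign vector is constant on $\operatorname{ri}(M\cap O)$, so $\dim C=d$. This is a contradiction. q.e.d.

**Theorem 3.3** *Let all fibres of $\pi$ be finite, and let $U$ be an open ball around $0\in R^d$. Let $s_1,\dots,s_N:U\to M$ be continuous maps with $\pi(s_j(t))=t$, any two of which differ on a dense subset of $U$. Then $N\le2^k$.*

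**Proof:** A $d$-dimensional cell $C$ is open in $M$, and $\pi$ maps it homeomorphically onto an open convex cone. The set of $t$ with $s_j(t)\in C$ is open and closed in $\pi(C)\cap U$. It is thus either empty or equal to $\pi(C)\cap U$. In the second case we say that $s_j$ uses $C$. By assumption, no cell is used twice.

Let $M_j$ be the union of the closures of the cells used by $s_j$. The images of the lower-dimensional cells are nowhere dense, so continuity gives $s_j(U)=M_j\cap\pi^{-1}(U)$. By homogeneity, $\pi$ is open on $M_j$. Lemma 3.1, applied to the cell $\{0\}$, shows that $s_j$ uses at least $2^d$ cells.

Each orthant $O$ contains at most one $d$-dimensional cell, because such a cell meets $\operatorname{ri}(M\cap O)$. Hence $N2^d\le2^n$. q.e.d.

## 4 Generic properties of multiparametric complementarity problems

Let $T=\pi(M\setminus M^a)$ be the set of parameter values which have a solution that is not ample. It is a finite union of closed polyhedral cones.

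**Lemma 4.1** *For every $K$ there is an open dense set $\mathbf Q(K)\subseteq R^{n\times d}$, with a complement of measure zero, such that $T\subseteq\{0\}$ for all $Q\in\mathbf Q(K)$, all $q^0$ and all $x^0\in\Psi(0)$.*

**Proof:** Let $A$ run through the finitely many subspaces spanned by some of the vectors $K_i$ and $e_i$, including $A=\{0\}$. Define $\mathbf Q(K)$ by the conditions

$$\dim(A+L)=\min\{n,\dim A+d\}.$$

Each condition excludes a proper algebraic set. If $z\in M$ is not ample, then $A=F_z(E(z))$ satisfies $A+L\ne R^n$, and therefore $A\cap L=\{0\}$. Since $F(z)\in A\cap L$, we get $\pi(z)=0$. q.e.d.

**Theorem 4.1** *Suppose that $T$ is empty or has dimension at most $d-3$. Then the following statements are equivalent.*

1. *$\pi$ is open.*
2. *$M^a$ is dense in $M$, and for each connected component of $M^a$ the determinants $\det B_O$ of all orthants meeting it are nonzero and have the same sign.*
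3. *$M=s_1(R^d)\cup\dots\cup s_N(R^d)$ for finitely many Lipschitz maps $s_j$ with $\pi(s_j(t))=t$.*

*In this case the $s_j$ can be chosen positively homogeneous and with pairwise different values at every $t\notin T$. Their number $N$ is then the number of connected components of $M^a$, and $N\le2^k$.*

**Proof:** Statement 3 clearly implies Statement 1.

Assume Statement 1. Since $T$ has no interior, $M\setminus M^a$ contains no nonempty open subset of $M$. For $w\in M^a$, Lemma 2.1 and Theorem 2.1 show that all orthants containing $w$ have the same nonzero determinant sign. This sign is locally constant on $M^a$, which proves Statement 2.

Assume Statement 2. By Theorem 2.1, $F_w$ is a homeomorphism for every $w\in M^a$. Hence $\pi$ is a local homeomorphism on $M^a$. By density, every $z\in M$ lies in an orthant $O$ meeting $M^a$, so that $z=B_O^{-1}Q\pi(z)$. Thus the fibres of $\pi$ are finite. If $c$ is the largest norm of these matrices $B_O^{-1}Q$, then $\|z\|\le c\|\pi(z)\|$, so $\pi$ is proper.

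Consequently $\pi$ is a finite covering over $\Omega=R^d\setminus T$. The set $\Omega$ is the complement of a closed polyhedral set of codimension at least three, and so it is connected and simply connected. The covering is therefore trivial. Let $s_1,\dots,s_N$ be its sections.

Each $s_j$ is a continuous selection of the linear maps $B_O^{-1}Q$, and hence locally Lipschitz with constant $c$. Any segment can be moved off $T$ by an arbitrarily small translation. So $s_j$ is Lipschitz on $\Omega$ and extends to $R^d$. The set $\pi^{-1}(\Omega)$ is dense in $M^a$, and thus in $M$. Therefore the closed sets $s_j(R^d)$ cover $M$, which proves Statement 3.

For $t\in\Omega$, the continuous function $\lambda\mapsto s_j(\lambda t)/\lambda$, $\lambda>0$, takes values in the finite set $\pi^{-1}(t)$. It is constant, so $s_j$ is positively homogeneous.

The set $\pi^{-1}(\Omega)$ has $N$ components. It arises from the $d$-dimensional manifold $M^a$ by removing a polyhedral set of codimension at least three, so $M^a$ has $N$ components as well. Finally, $N\le2^k$ by Theorem 3.3. q.e.d.

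In terms of the original problem we obtain the following result.

**Corollary 4.1** *Let $d\ge3$, $Q\in\mathbf Q(K)$ and $x^0\in\Psi(0)$.*

1. *Property $(*)$ holds at $(0,x^0)$ if and only if $\operatorname{gph}\Psi$ is, near this point, the union of the graphs of finitely many Lipschitz functions $x^j(t)$, defined around $0$, with $x^j(0)=x^0$.*
2. *These functions can be chosen with distinct values for $t\ne0$. Their number is then at most $2^k$.*
3. *Property $(***)$ holds if and only if $(*)$ holds and $M^a$ is connected.*

Example 1 shows that the bound $2^k$ is attained on an open set of matrices $Q$. The next example shows that the splitting fails on an open set of data if $d=2$.

**Example 3:** Take the matrix

$$K=\begin{pmatrix}-1&2&2\\2&-1&2\\2&2&-1\end{pmatrix},$$

which goes back to Murty [13]. Let $q^0=x^0=0$ and $L=\{q:q_1+q_2+q_3=0\}$. Then $M$ is given by $\sum y_i=3\sum x_i$.

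Every nonzero point of $M$ is ample and lies only in orthants with $|I|\in\{1,2\}$. The corresponding minors of $K$ are $-1$ and $-3$. As in the proof of Theorem 4.1, $\pi$ is proper and is a covering over $R^2\setminus\{0\}$, and $\pi^{-1}(0)=\{0\}$. Hence $(*)$ holds.

The set $M\setminus\{0\}$ consists of six sectors joined in a cycle, so it is connected. For $q=(2,-1,-1)'$ both $(2,0,0)'$ and $(0,1,1)'$ are solutions. A connected covering with at least two sheets has no section. Therefore $\Psi$ has no continuous selection on any neighbourhood of $0$. All these properties survive small changes of $K$ and $Q$.

For one missing parameter, the generic obstruction to the equivalence of $(*)$ and $(***)$ is a single sign pattern.

**Corollary 4.2** *Let $n\ge4$ and $L=\{q:\ell'q=0\}$, and assume that the $2n$ numbers $\ell_i$ and $-(K'\ell)_i$ are nonzero. Then $(*)$ implies $(***)$ at $(0,x^0)$, with one exception. In the exceptional case $x^0=y^0=0$, the two numbers belonging to one index have the same sign, and the other $2n-2$ numbers have the opposite sign. In this case $(*)$ yields exactly two Lipschitz functions.*

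**Proof:** Assume $(*)$. If $J\ne\emptyset$, the origin is ample and Lemma 2.1 applies. Otherwise $M^a=M\setminus\{0\}$, and Theorem 4.1 gives $N\le2$.

Suppose that $N=2$. By the proof of Theorem 3.3, every orthant contains a $d$-dimensional cell. So every choice of one number for each index contains both signs. Hence some index, say 1, has two positive numbers, and some index, say 2, has two negative numbers.

The part of $M^a$ in one orthant is convex. The parts in two adjacent orthants meet if both signs occur among their $n-1$ common numbers. We can therefore always change the sign of $z_i$, $i\ge3$, within one component. If both signs occurred among the numbers with $i\ge3$, we could also change the signs of $z_1$ and $z_2$. Then $M^a$ would be connected, contrary to $N=2$. This leaves only the exceptional pattern.

Conversely, in that pattern the distinguished coordinate does not vanish on $M^a$ and takes both signs there. Hence $N=2$. q.e.d.

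We finally turn to $\mathcal P_f(t)$, which includes linear problems with $C^1$ dependence of the matrix on the parameters. For $x^0\in\Psi_f(0)$, its linearization is the problem $\mathcal P(t)$ with

$$K=D_xf(x^0,0),\qquad Q=D_tf(x^0,0),\qquad q^0=f(x^0,0)-Kx^0 .$$

**Theorem 4.2** *Let $d\ge3$, let all principal minors of $K$ be nonzero, and let $Q\in\mathbf Q(K)$. Then the following statements are equivalent.*

1. *$\Psi_f$ satisfies $(**)$ at $(0,x^0)$.*
2. *The linearization satisfies $(*)$ at $(0,x^0)$.*
3. *Near $(0,x^0)$, $\operatorname{gph}\Psi_f$ is the union of the graphs of finitely many Lipschitz functions, defined around $0$ and equal to $x^0$ at $0$.*

*In this case $\mathcal P_f(t)$ has, for small $t\ne0$, exactly $N\le2^k$ solutions near $x^0$, where $N$ is the number of components of $M^a$.*

**Proof:** All $B_O$ are regular, so $\|F(z)\|\ge c_0\|z\|$ with some $c_0>0$. By Lemma 4.1, all nonzero points of $M$ are ample.

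In the coordinates $z$ the problem reads $F(z)-Qt+r(z,t)=0$. Here $r(0,0)=0$, and the Lipschitz constant of $r$ on a ball around the origin tends to zero with the radius. Passing between $x$ and $z$ does not affect the three statements. Put $r_\varepsilon(z,t)=r(\varepsilon z,\varepsilon t)/\varepsilon$. On bounded sets, $r_\varepsilon$ and its Lipschitz constant tend to zero as $\varepsilon\downarrow0$. The pair $(\varepsilon z,\varepsilon t)$ solves the problem if and only if

$$F(z)-Qt+r_\varepsilon(z,t)=0.\tag{6}$$

Assume Statement 1, with a constant $\kappa$. Let $\bar z\in M$ and $\bar t=\pi(\bar z)$. We first find solutions $(z_\varepsilon,t_\varepsilon)\to(\bar z,\bar t)$ of (6). This is trivial for $\bar z=0$. Otherwise ampleness gives linear maps $\Lambda_1,\Lambda_2$ with

$$F(\bar z+\Lambda_1p)-Q(\bar t+\Lambda_2p)=p\qquad\text{for small }p .$$

By the contraction principle, the equation $p=-r_\varepsilon(\bar z+\Lambda_1p,\bar t+\Lambda_2p)$ has solutions $p_\varepsilon\to0$, as required.

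Now fix any $t$. For small $\varepsilon$, property $(**)$ provides a solution $(\tilde z_\varepsilon,t)$ of (6) with $\|\tilde z_\varepsilon-z_\varepsilon\|\le\kappa\|t-t_\varepsilon\|$. An accumulation point $\tilde z$ lies in $\pi^{-1}(t)$ and satisfies $\|\tilde z-\bar z\|\le\kappa\|t-\bar t\|$. Thus $\pi$ is open, which is Statement 2.

Assume Statement 2, and take $s_1,\dots,s_N$ from Theorem 4.1. By Lemma 2.1 and compactness there are $\rho,\eta>0$ with the following properties for all $\|t\|=1$:

- the closed balls of radius $\rho$ around the points $s_j(t)$ are disjoint;
- on each of them, $F$ agrees with one of the finitely many bi-Lipschitz homeomorphisms $F_w$, $w\in M^a$;
- outside these balls, $\|F(z)-Qt\|\ge\eta$.

The lower bound on $\|F(z)\|$ shows that all solutions near the origin satisfy $\|z\|\le c_1\|t\|$ with a constant $c_1$. Hence, for $\|t\|=1$ and small $\varepsilon$, the corresponding solutions of (6) lie in the balls above.

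Uniformly in $t$, for small $\varepsilon$ the map $z\mapsto F_w^{-1}(Qt-r_\varepsilon(z,t))$ sends the respective ball into the concentric ball of radius $\rho/2$, with Lipschitz constant at most $1/2$. So each ball contains exactly one solution. This fixed point depends locally Lipschitz continuously on $t$, with a uniform constant.

Scaling back, we obtain $N$ functions $z^j(t)$ on a punctured ball. They have distinct values, exhaust the nearby solutions, are locally Lipschitz with a common constant, and satisfy $z^j(t)=O(\|t\|)$. With $z^j(0)=0$ they are Lipschitz on the whole ball. This proves Statement 3 and the assertion on $N$.

Statement 3 obviously implies Statement 1. q.e.d.

We close with a comparison with earlier work. The equivalence of $(**)$ and $(***)$ has been extended to second-order cone and semidefinite programs in [2] and [3], again under full canonical perturbations. For restricted parametrizations, Gfrerer and Outrata [7], [8] give sufficient conditions for $(**)$ in a more general setting, together with multivalued examples. Han and Pang [9] give conditions for the existence of continuous selections. Our results go in the converse direction: they derive the structure and the number of the solutions from stability.

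Several of the tools have well-known models. Covering arguments for coherently oriented piecewise linear maps are used in [10], [14] and [16], and the contraction step in Theorem 4.2 follows [15]. Lemma 3.1 is an analogue of the fact that a flag pseudomanifold has at least as many facets as a cross-polytope of the same dimension (cf. [1], [11]). The recursion in Example 2 is a stunted tent map in the sense of [12].

Two questions remain open. Theorem 3.2 locates the exponent of $n$ only between $k$ and $2k$. Moreover, Example 2 has continua of solutions besides its strongly regular ones. We do not know whether the bound of Corollary 3.1 can be made independent of $n$ when all fibres are finite and $Q$ is not generic.
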